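# Two-layer networks with the ReLU$^k$ activation function: identifiability and optimal recovery of the weights

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the weights of a two-layer $\mathrm{ReLU}^k$ network, $k\ge1$, can be recovered from its values on a bounded domain in $\mathbb R^d$, $d\ge2$, given with an $L^2$ error $\delta$. No method converges in the Barron norm on the whole Barron space. We therefore use a transport norm on the neurons whose hyperplanes meet a fixed compact subset of the domain, taken up to orientation. For networks with $n\ge n_0$ neurons and bounded total weight, the optimal error in this norm has the exact order $\min\{1,(n^{k+1}\delta)^{2/(2k+1)}\}$. No separation of the neurons is assumed, and Tikhonov regularization with $n$ neurons attains this order. For infinite networks the threshold is dimension one. Weights on sets of zero length are identifiable, sets of box dimension $\alpha<1$ give the sharp Hölder exponent $2(1-\alpha)/(2k+1+\alpha)$, and weights on curves need not be identifiable.

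**Mathematics Subject Classification** 41A30 · 44A12 · 65J20 · 68T07

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain and let $k\ge1$ be an integer. We consider a two-layer network

$$f(x)=\sum_{i=1}^n a_i\,(b_i\cdot x+c_i)_+^k ,\tag{1}$$

or its analogue of infinite width, which is known only through data $f^\delta$ with

$$\|f-f^\delta\|_{L^2(\Omega)}\le\delta .\tag{2}$$

Our aim is to determine how accurately these data fix the weights of the network.

Li, Lu, Mathé and Pereverzev [14] reconstruct $f$ by minimizing

$$\|g-f^\delta\|_{L^2(\Omega)}^2+\lambda\Big(\sum_i|a_i|\,(\|b_i\|_1+|c_i|)^k\Big)^2\tag{3}$$

over networks $g$ of a given width, and they prove error bounds in Sobolev norms; see also [13, 15]. They leave open whether convergence holds in a stronger norm, such as the Barron norm. Since that norm measures the weights, the question is whether regularization recovers the hidden layer along with the function.

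On the whole space, the Radon transform recovers the weights up to the orientation of the neurons [7, 16, 17]. On the sphere, stability follows from estimates for the cosine transform, with exponents that deteriorate as $d$ grows [12]. On a bounded domain only part of the Radon data is available, and different weight distributions can produce the same function. Moreover, the individual parameters do not depend stably on the function [3, 19]. The recovery guarantees known to us require separated or nearly orthogonal neurons [1, 9, 23]. Dual certificates, familiar from super-resolution [4], are used in [5] to study the sparsity of regularized networks. For Gaussian mixtures there is a theory without separation, in the Wasserstein distance, but its exponent deteriorates with the number of components [11].

We show that convergence in the Barron norm is impossible in general, and we determine what holds instead. Let $\|\cdot\|_*$ be the transport norm defined in (4). It sees the neurons whose hyperplanes meet a fixed compact set $\Omega_0\subset\Omega$, up to orientation. Our main estimate states that the weight measure $\nu$ of any network $f_\nu$ with $n$ neurons and total weight at most one satisfies

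$$\|\nu\|_*\le C\big(n^{k+1}\|f_\nu\|_{L^2(\Omega)}\big)^{\frac{2}{2k+1}} .$$

The neurons may be arbitrarily close and may have arbitrary signs. Both exponents are optimal and independent of $d$, while $C$ depends on $k,d,\Omega,\Omega_0$. Thus the weights of $n$-neuron networks are uniformly recoverable in this norm if and only if $n^{k+1}\delta\to0$. For ReLU the optimal error is $(n^2\delta)^{2/3}$.

Section 2 proves this estimate, extends it to infinite networks whose weights lie on sets of box dimension less than one, and shows that weights on sets of zero length are identifiable. Section 3 shows that the scheme (3) with $n$ neurons attains the estimate. It also treats reconstructions of unrestricted width, under additional assumptions that include separation of neurons of opposite sign. Section 4 gives explicit examples that prove optimality.

## 2 The weights of ReLU$^k$ networks on a bounded domain

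### 2.1 Weight measures and their norms

Let $\mathbb S$ be the Euclidean unit sphere in $\mathbb R^{d+1}$. For $\theta=(b,c)\in\mathbb S$ and a finite signed measure $\mu$ on $\mathbb S$, put

$$\varphi_\theta(x)=(b\cdot x+c)_+^k,\qquad H_\theta=\{x:b\cdot x+c=0\},\qquad f_\mu=\int\varphi_\theta\,d\mu(\theta).$$

By homogeneity, the networks (1) correspond to measures with at most $n$ atoms. We write $\|\mu\|$ for the total variation. We also fix a continuous even function $w\ge1$ on $\mathbb S$ and set

$$\|\mu\|_w=\int w\,d|\mu|,\qquad \|f\|_B=\inf\{\|\mu\|_w: f_\mu=f\text{ on }\Omega\}.$$

For $w=(\|b\|_1+|c|)^k$ this is the Barron norm of [8, 14].

Let $\mathcal P_k$ denote the polynomials of degree at most $k$. Two ambiguities are unavoidable. First, a neuron outside the open set $\Theta(\Omega)=\{\theta:H_\theta\cap\Omega\neq\emptyset\}$ is a polynomial on $\Omega$. Second, $\varphi_\theta+(-1)^k\varphi_{-\theta}\in\mathcal P_k$. We therefore call a function $F$ on $\mathbb S$ *compatible* if

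$$F(-\theta)=(-1)^{k+1}F(\theta).$$

We put $\mu^s(A)=\frac12(\mu(A)+(-1)^{k+1}\mu(-A))$. Then $f_\mu-f_{\mu^s}\in\mathcal P_k$ and $\|\mu^s\|_w\le\|\mu\|_w$, and compatible functions have the same integrals against $\mu$ and $\mu^s$.

Fix a compact set $\Omega_0\subset\Omega$ with nonempty interior, and let

$$r_0=\tfrac14\operatorname{dist}(\Omega_0,\partial\Omega),\qquad \Theta_r=\{\theta:\operatorname{dist}(H_\theta,\Omega_0)\le r\}.$$

**Definition 1** The *transport norm* of $\nu$ is the seminorm

$$\|\nu\|_*=\sup\Big\{\int F\,d\nu:\ F\text{ compatible},\ F=0\text{ off }\Theta_0,\ |F|\le1,\ \operatorname{Lip}F\le1\Big\}.\tag{4}$$

A compact set $S\subset\mathbb S$ has *size* $(n,\alpha)$, where $n\ge1$ and $0\le\alpha<1$, if for each $t\in(0,1]$ it is covered by at most $nt^{-\alpha}$ balls of radius $t$.

The seminorm (4) is a local form of the Wasserstein distance for signed measures. Size $(n,0)$ means that $S$ has at most $n$ points.

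In Sections 2 and 3, the constants in $\lesssim$ depend only on $k,d,\Omega,\Omega_0$ unless stated otherwise. For smooth $F$ we write $|F|_{\rho,J}=\max_{j\le J}\rho^j\|\nabla^jF\|_\infty$.

### 2.2 Test functions adapted to thin sets

The data give access to $\int Tp\,d\nu=\int_\Omega p\,f_\nu\,dx$, where

$$Tp(\theta)=\int_\Omega p\,\varphi_\theta\,dx .$$

If $p\perp\mathcal P_k$, then $Tp$ is compatible. Not every smooth compatible function has this form. The next lemma shows that every such function can nevertheless be reproduced, up to a small error, on a set of small length.

**Lemma 1** *Let $J=k+d+20$. Let $S\subset\mathbb S$ be compact and covered by finitely many balls whose radii are at least $t$ and sum to at most $L\le1$. There is a smooth even function $Z:\mathbb S\to[0,1]$ with the following properties.*

*(i) $Z=1$ on $(S\cup-S)\cap\Theta_{2r_0}$, and $Z(\theta)\lesssim L/\operatorname{dist}(\theta,S\cup-S)$.*

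*(ii) Let $L\le\rho\le1$, and let $F$ be smooth, compatible and supported in $\Theta_{r_0}$, with $|F|_{\rho,J}\le1$. Then there are $p\in L^2(\Omega)$ with $p\perp\mathcal P_k$, and continuous functions $G,E$ supported in $\Theta_{2r_0}$, such that*

$$Tp=FZ-(1-Z)G-E,\tag{5}$$

$$\|p\|_{L^2(\Omega)}\lesssim L^{1/2}t^{-k-1},\qquad \|G\|_\infty\lesssim L/\rho,\qquad\|E\|_\infty\lesssim(L/\rho)^8 .\tag{6}$$

*Proof* Put $s=k+(d+1)/2$. About $J$ we use only that $J\ge s+14$, and this remains true if $d$ is raised by one.

We may assume that $d$ is odd. Otherwise, pass to $\Omega\times(-1-4r_0,1+4r_0)$ and $\Omega_0\times[-1,1]$, and regard $\mathbb S$ as the equator $b_{d+1}=0$ of the next sphere. Extend $F$ as $F((b,c)/|(b,c)|)$ times an even cutoff in $b_{d+1}$. Apply the lemma there, restrict (5) to the equator, and integrate $p$ over the extra variable.

*Step 1: charts.* Let $r_1=r_0/16$. Fix $\theta_0=(b_0,c_0)\in\Theta_{2r_0}$ and a point $x_0\in H_{\theta_0}$ nearest to $\Omega_0$. Introduce coordinates by

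$$x=x_0+\tfrac{r_1}{4}\big(x'+y\,b_0/|b_0|\big),\qquad x'\perp b_0,\quad y\in\mathbb R .$$

The cylinder $Q=\{|x'|\le2,\ |y|\le2\}$ lies in $\Omega$, within distance $r_1$ of $x_0$. Write $b\cdot x+c=\beta y+b'\cdot x'+c'$, where $(\beta,b',c')$ is an invertible linear function of $\theta$. For $\beta\ne0$ put $\zeta=(u,v)=-(b',c')/\beta\in\mathbb R^{d-1}\times\mathbb R$. Then

$$b\cdot x+c=\beta\,(y-\pi_{x'}\zeta),\qquad \pi_{x'}\zeta:=u\cdot x'+v .$$

The map $\theta\mapsto\zeta$ is even, and it is a diffeomorphism from $\{\beta>0\}$ onto $\mathbb R^d$ with $\zeta(\theta_0)=0$. Define

$$R^*V(\zeta)=\int V(x',\pi_{x'}\zeta)\,dx' .$$

For $V\in C_c^\infty(Q)$ and $p=\partial_y^{k+1}V$, we have $p\perp\mathcal P_k$, and integration by parts gives

$$Tp=C_0\,\beta^k\,R^*V(\zeta)\qquad\text{for }\beta>0,\tag{7}$$

with a constant $C_0\neq0$. Moreover, $Tp(\theta)=0$ if $H_\theta$ misses $Q$.

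Let $O=\{|\zeta|<r_2\}\subset\mathbb S$, where $r_2\le1/4$ is so small that $\operatorname{dist}(H_\theta,\Omega_0)$ varies by at most $r_1$ on $O$. Cover $\Theta_{2r_0}$ by finitely many such sets $O_l$. Choose smooth even functions $\chi_l\ge0$ supported in $O_l$, whose sum is at most one and equals one on $\Theta_{2r_0}$. These choices do not depend on $S$.

*Step 2: the function $Z$.* In one chart, let $S'=\zeta((S\cup-S)\cap\overline O)$. This set is covered by balls with centres $\zeta_i\in S'$ and radii $t_i\ge t$, where $\sum t_i\lesssim L$.

For $|x'|\le1$, let $U(x',\cdot)$ be the convolution of the indicator of $\pi_{x'}S'+[-t,t]$ with a standard nonnegative mollifier supported in $[-t,t]$. Then $0\le U\le1$ and $U(x',\cdot)=1$ on $\pi_{x'}S'$. The support of $U(x',\cdot)$ has length $\lesssim L$, so

$$\|U(x',\cdot)\|_{L^1}\lesssim L,\qquad\|\partial_y^{k+1}U(x',\cdot)\|_{L^2}\lesssim L^{1/2}t^{-k-1}.\tag{8}$$

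Let $\omega(x')$ be a smooth probability density supported in $|x'|\le1$, and put $z=R^*(\omega U)$. Then $0\le z\le1$ and $z=1$ on $S'$. The set of $|x'|\le1$ with $|\pi_{x'}(\zeta-\zeta_i)|\lesssim t_i$ has measure $\lesssim t_i/|\zeta-\zeta_i|$. Summing over $i$ gives $z(\zeta)\lesssim L/\operatorname{dist}(\zeta,S')$. Hence $Z=\sum_l\chi_l z_l$ satisfies (i), where $z_l$ is the function $z$ of the $l$th chart, read on $\mathbb S$.

*Step 3: a first choice of $p$.* Let $s\le J'\le J$, and let $F$ be smooth and compatible with $|F|_{\rho,J'}\le1$. We work in one chart and drop the index $l$. On $\{\beta>0\}$ put $g(\zeta)=\chi F/(C_0\beta^k)$. This function is supported in $|\zeta|\le1/4$, and $\|\nabla^jg\|_\infty\lesssim\rho^{-j}$ for $j\le J'$.

Make a smooth dyadic decomposition $U=\sum_{j\ge0}U_j$ in the frequency $\tau$ dual to $y$. Here $U_0$ has spectrum in $|\tau|\le2/\rho$, and for $j\ge1$ the piece $U_j$ has spectrum in $2^{j-1}/\rho\le|\tau|\le2^{j+1}/\rho$. Put $z^{(j)}=R^*(\omega U_j)$ and $z^\sharp=z-z^{(0)}$. By (8),

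$$\|\nabla^qz^{(0)}\|_\infty\lesssim L\rho^{-1-q}\quad(q\le J),\qquad\|z^{(j)}\|_\infty\lesssim2^jL/\rho .\tag{9}$$

Write $\xi=(\xi',\xi_d)$ for the frequency dual to $\zeta$. The substitution $\xi=\tau(x',1)$ has Jacobian $|\tau|^{d-1}$ and yields

$$\widehat{R^*V}(\tau x',\tau)=(2\pi)^{d-1}|\tau|^{1-d}\,\widehat V(x',\tau),\tag{10}$$

where $V$ is transformed in $y$ only. Thus, for $j\ge1$, the spectrum of $z^{(j)}$ lies in the cone $|\xi'|\le|\xi_d|$, at $|\xi|\asymp2^j/\rho$. Since $2s-d+1=2k+2$, Plancherel's theorem and (8) give

$$\|\nabla^sz^\sharp\|_{L^2}\lesssim L^{1/2}t^{-k-1}.$$

The function $z^\sharp$ has no frequencies below $1/\rho$, so $\|\nabla^qz^\sharp\|_{L^2}\lesssim\rho^{s-q}\|\nabla^sz^\sharp\|_{L^2}$ for $q\le s$. By the Leibniz rule, $\Phi=gz^\sharp$ satisfies

$$\|\nabla^s\Phi\|_{L^2}\lesssim L^{1/2}t^{-k-1}.$$

Choose $\tilde\omega\in C_c^\infty(\{|x'|<2\})$ equal to one for $|x'|\le3/2$, and define

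$$V(x',y)=(2\pi)^{1-d}\,\tilde\omega(x')\,(-\partial_y^2)^{\frac{d-1}2}\int\Phi(u,y-u\cdot x')\,du,\qquad p=\partial_y^{k+1}V .$$

Because $d$ is odd, only differential operators occur, and hence $V\in C_c^\infty(Q)$. The integral has Fourier transform $\widehat\Phi(\tau x',\tau)$ in $y$. Plancherel's theorem and (10) therefore give

$$\|p\|_{L^2}\lesssim\|\nabla^s\Phi\|_{L^2}\lesssim L^{1/2}t^{-k-1},\qquad R^*V=\Phi-M\Phi .$$

Here $M$ is the Fourier multiplier with symbol $1-\tilde\omega(\xi'/\xi_d)$. This symbol is even, homogeneous of degree zero and smooth away from the origin, and it vanishes for $|\xi'|\le\frac32|\xi_d|$. By (7), the compatible function $F'=\chi Fz-Tp$ satisfies

$$F'=C_0\beta^k\big(gz^{(0)}+M\Phi\big)\qquad\text{for }\beta>0.\tag{11}$$

*Step 4: the remainder is small and smooth.* We claim that

$$|F'|_{\rho,J'-2}\lesssim L/\rho .\tag{12}$$

Let $P_i$, $i\in\mathbb Z$, be smooth dyadic frequency cutoffs to $|\xi|\asymp2^i/\rho$ that sum to the identity. The kernel of $P_iM$ is an $L^1$-normalized dilate of a fixed Schwartz function.

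Consider $i\le0$. We have $|\Phi|\lesssim R^*W$, where $W=\omega\,(U+|U_0|)$ and $\|W\|_{L^1}\lesssim L$. For $|x'|\le1$, the image under $\pi_{x'}$ of the absolute value of the kernel has density $\lesssim2^i/\rho$. Hence

$$\|P_iM\Phi\|_\infty\lesssim2^iL/\rho .$$

The same majorant gives $\|\Phi\|_{L^1}\lesssim L$, because $\Phi$ is supported in $|\zeta|\le1/4$.

Now let $i,j\ge1$. Split $g=g_1+g_2$ by a smooth frequency cutoff at $\varepsilon2^{\max(i,j)}/\rho$, where $g_1$ is the low-frequency part and $\varepsilon>0$ is a small constant. Then $\|g_2\|_\infty\lesssim2^{-J'\max(i,j)}$. Moreover, $P_iM(g_1z^{(j)})=0$. To see this, fix a large constant $C_1$ and then take $\varepsilon$ small. If $j<i-C_1$, the spectrum of the product lies below that of $P_i$. If $j\ge i-C_1$, it lies in the cone where the symbol of $M$ vanishes. Using (9), we obtain

$$\|P_iM\Phi\|_\infty\lesssim\frac L\rho\sum_{j\ge1}2^{\,j-J'\max(i,j)}\lesssim\frac L\rho\,2^{i(1-J')} .$$

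Bernstein's inequality and summation over $i\in\mathbb Z$ give $\rho^q\|\nabla^qM\Phi\|_\infty\lesssim L/\rho$ for $q\le J'-2$. Together with (9) and (11), this proves (12) on the part of $\mathbb S$ where $|\zeta|\le1$.

It remains to treat the compact set $\{|\zeta|\ge1/2\}\cup\{\beta=0\}$, on which $F'=-Tp$. Away from the origin, the kernel $\kappa$ of $I-M$ is smooth, even and homogeneous of degree $-d$ [10, Sect. 2.4]. On this set, (7) therefore becomes

$$Tp(\theta)=C_0\,\beta^{k+d}\int\Phi(\tilde\zeta)\,\kappa\big(\beta\tilde\zeta+(b',c')\big)\,d\tilde\zeta .$$

The formula extends from $\beta>0$ to $\beta<0$ by parity, and to $\beta=0$ by continuity. For $|\tilde\zeta|\le1/4$ the argument of $\kappa$ stays away from zero. All derivatives of $Tp$ up to order $J$ are thus $\lesssim\|\Phi\|_{L^1}\lesssim L$, and (12) follows.

*Step 5: iteration.* Suppose that $F$ is supported in $\Theta_r$. Only charts that meet $\Theta_r$ contribute, and their cylinders lie within distance $r+2r_1$ of $\Omega_0$. Summing over the charts gives $Tp=FZ-F'$, where $F'$ is compatible, is supported in $\Theta_{r+2r_1}$, and satisfies (12).

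Starting from $F_0=F$, apply this construction eight times. We obtain

$$Tp_j=F_jZ-F_{j+1}\quad(0\le j\le7),\qquad |F_j|_{\rho,J-2j}\lesssim(L/\rho)^j\quad(0\le j\le8),$$

with every $F_j$ supported in $\Theta_{2r_0}$. Then $p=p_0+\dots+p_7$, $G=F_1+\dots+F_7$ and $E=F_8$ satisfy (5) and (6). $\square$

**Remark 1** The iteration follows Logan's principle that a band-limited function cannot concentrate on a thin set; see [6]. Here the missing frequencies fill an unbounded cone. Multiplication by $Z$ leaves $F$ unchanged on $S$ and moves all but a small smooth part of it into the accessible cone.

### 2.3 Identifiability and the Barron norm

We say that a set has *zero length* if its one-dimensional Hausdorff measure is zero.

**Theorem 2** *If $f_\nu$ agrees on $\Omega$ with a polynomial in $\mathcal P_k$, then $|\nu^s|(A)=0$ for every Borel set $A\subset\Theta(\Omega)$ of zero length.*

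*Proof* By inner regularity, it suffices to consider a compact symmetric set $S\subset\Theta(\Omega)$ of zero length. By compactness we can choose $\Omega_0$ with $S\subset\Theta_0$.

Let $F$ be smooth, compatible and supported in $\Theta_{r_0}$. Lemma 1 applies to a multiple of $F$, with $\rho=1$ and arbitrarily small $L$. Since $p\perp\mathcal P_k$,

$$0=\int Tp\,d\nu=\int FZ\,d\nu+O(L).$$

By (i), $Z$ tends pointwise to the indicator of $S$ as $L\to0$. Thus $\int_SF\,d\nu^s=0$. After multiplication by an even cutoff, this holds for every smooth compatible $F$. Functions of the opposite parity also integrate to zero against $\nu^s$ on $S$. Hence $\nu^s$ vanishes on $S$. $\square$

Example 1 below shows that "zero length" cannot be replaced by "finite length". Related lower bounds for the dimension of measures with restricted Fourier transform appear in [20]. The singularities of Barron functions are studied in [22].

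**Corollary 3** *Let $\mu$ be carried by a subset of $\Theta(\Omega)$ of zero length. If $f_{\tilde\mu}-f_\mu\in\mathcal P_k$ on $\Omega$, then*

$$\|\tilde\mu\|_w\ge\|\mu^s\|_w+\|\tilde\mu^s-\mu^s\|_w .\tag{13}$$

*Proof* By Theorem 2, the measures $\tilde\mu^s-\mu^s$ and $\mu^s$ are mutually singular. The right-hand side therefore equals $\|\tilde\mu^s\|_w$. $\square$

We can now answer the question about the Barron norm raised in [14].

**Corollary 4** *(a) If finite networks converge to $f$ in the Barron norm, then $f=f_\mu$ on $\Omega$ for a purely atomic measure $\mu$.*

*(b) There is no map $\mathcal A$ such that, for every single neuron $f=\varphi_\theta$,*

$$\sup_{\|f^\delta-f\|_{L^2(\Omega)}\le\delta}\|\mathcal A(f^\delta,\delta)-f\|_B\to0\qquad\text{as }\delta\to0 .$$

*Proof* (a) Pass to a subsequence with $\|g_{j+1}-g_j\|_B\le2^{-j}$. On $\Omega$, write $g_{j+1}-g_j=f_{\mu_j}+q_j$, where $q_j\in\mathcal P_k$ and $\mu_j=\mu_j^s$ has finitely many atoms, all in $\Theta(\Omega)$. By (13), $\|\mu_j\|_w\le2^{-j}$. Hence $\sum\mu_j$ converges in total variation, and $\sum q_j$ converges in $\mathcal P_k$. Every element of $\mathcal P_k$ is a finite network, so the claim follows.

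(b) By (13), neurons in $\Theta(\Omega)$ with different hyperplanes have Barron distance at least $2$. If $\mathcal A$ existed, there would be one value of $\delta$ at which its worst error is less than $1$ for uncountably many of them. Since $L^2(\Omega)$ is separable, two of these neurons lie within distance $\delta$ in $L^2(\Omega)$. Using one of them as the data for both gives a contradiction. $\square$

Part (b) uses the classical separability obstruction to regularization [21].

### 2.4 Stability of the weights

For a given size $(n,\alpha)$ and noise level $\delta>0$, put

$$\gamma=\frac{2(1-\alpha)}{2k+1+\alpha}\le\frac23,\qquad\ell=n\,(\sqrt n\,\delta)^\gamma .\tag{14}$$

For $\alpha=0$ this is $\ell=(n^{k+1}\delta)^{2/(2k+1)}$.

Let $S$ have size $(n,\alpha)$, and let $\ell\le\rho\le1$. We apply Lemma 1 with

$$L=\rho\,(\ell/\rho)^{1/6},\qquad t=(L/n)^{1/(1-\alpha)},$$

and denote the resulting function by $Z_\rho$. This choice is allowed because $nt^{1-\alpha}=L\le\rho$. It gives

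$$\delta L^{1/2}t^{-k-1}=(\ell/L)^{1/\gamma}\le(\ell/\rho)^{5/4},\qquad(L/\rho)^8\le(\ell/\rho)^{5/4}.\tag{15}$$

Fix $\rho_0\in(0,1]$ so small that the $2\rho_0$-neighbourhood of $\Theta_0$ lies in $\Theta_{r_0}$.

**Proposition 5** *Let $S$ have size $(n,\alpha)$, and let $\ell\le\rho_*\le\rho_0$. Let $\nu$ be any measure with $\|\nu\|\le2$ and $\|f_\nu\|_{L^2(\Omega)}\le3\delta$. Put $m(\rho)=\int_{\Theta_{2r_0}}(1-Z_\rho)\,d|\nu|$. Then*

$$\|\nu\|_*\lesssim\ell+(\ell/\rho_*)^{5/4}+m(\rho_*)+\sum_\rho\rho\,m(\rho),$$

*where the sum runs over $\rho=2^{-j}\rho_*\ge\ell$ with $j\ge1$.*

*Proof* For $F$ as in Lemma 1(ii), the identity (5) reads $F=Tp+(1-Z_\rho)(F+G)+E$. By (6) and (15),

$$\Big|\int F\,d\nu\Big|\lesssim(\ell/\rho)^{5/4}+m(\rho).\tag{16}$$

Now let $F$ be as in (4). Let $F^\rho$ be its convolution on $\mathbb S$ with a standard nonnegative zonal mollifier of radius $\rho\le\rho_*$. This function is compatible and supported in $\Theta_{r_0}$, and

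$$|F^\rho|_{\rho,J}\lesssim1,\qquad|F^\rho-F^{2\rho}|_{\rho,J}\lesssim\rho,\qquad\|F-F^\rho\|_\infty\le\rho .$$

Thus $F=F^{\rho_*}+\sum_\rho(F^\rho-F^{2\rho})$ up to a uniform error of at most $2\ell$. Apply (16) to each term and use $\sum_\rho\rho\,(\ell/\rho)^{5/4}\lesssim\ell$. $\square$

This yields the main estimate.

**Theorem 6** *Let $\|\nu\|\le1$, and suppose that the support of $\nu$ has size $(n,\alpha)$. If $\|f_\nu\|_{L^2(\Omega)}\le\delta$, then*

$$\|\nu\|_*\le C\,n\,(\sqrt n\,\delta)^{\frac{2(1-\alpha)}{2k+1+\alpha}},$$

*where $C$ depends only on $k,d,\Omega,\Omega_0$. In particular, if $\nu$ has at most $n$ atoms, then*

$$\|\nu\|_*\le C\,(n^{k+1}\delta)^{\frac2{2k+1}} .$$

*Proof* If $\ell>\rho_0$, use $\|\nu\|_*\le1$. Otherwise apply Proposition 5 with $S=\operatorname{supp}\nu$ and $\rho_*=\rho_0$. By Lemma 1(i), every $m(\rho)$ vanishes. $\square$

Control of the weights also gives control of the network outside the domain of the data.

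**Corollary 7** *Let $\nu$ have at most $n$ atoms, all in $\Theta_0$. If $\|\nu\|\le1$ and $\|f_\nu\|_{L^2(\Omega)}\le\delta\le1$, then for each $R>0$,*

$$\sup_{|x|\le R}|f_\nu(x)|\le C_R\,(n^{k+1}\delta)^{\frac2{2k+1}},$$

*where $C_R$ depends only on $R,k,d,\Omega,\Omega_0$.*

*Proof* We may assume that the ball $|x|\le R$ contains $\Omega$. Multiply $\frac12(\varphi_\theta(x)+(-1)^{k+1}\varphi_{-\theta}(x))$ by an even Lipschitz cutoff in $\theta$ that equals one on $\Theta_0$ and zero off $\Theta_{r_0}$. Apply Theorem 6 to this test function, with the closed $r_0$-neighbourhood of $\Omega_0$ in place of $\Omega_0$. This bounds $f_{\nu^s}$ on the ball by $C_R\ell$. The polynomial $f_\nu-f_{\nu^s}\in\mathcal P_k$ then has $L^2(\Omega)$ norm at most $\delta+C_R\ell$. Since $\delta\le\ell$ and all norms on $\mathcal P_k$ are equivalent, the claim follows. $\square$

## 3 Regularization under noisy measurements

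Let $f=f_\mu$, and let $f^\delta$ satisfy (2). In terms of measures, the Tikhonov functional is

$$J_\lambda(\tilde\mu)=\|f_{\tilde\mu}-f^\delta\|_{L^2(\Omega)}^2+\lambda\|\tilde\mu\|_w^2 .$$

For $w=(\|b\|_1+|c|)^k$ this is (3).

**Theorem 8** *Let $\mu$ have at most $n$ atoms and satisfy $\|\mu\|_w\le1$. Let $\hat\mu$ minimize $J_\lambda$, with $\lambda=\delta^2$, among measures with at most $n$ atoms. Then*

$$\|\hat\mu-\mu\|_*\lesssim\min\big\{1,(n^{k+1}\delta)^{\frac2{2k+1}}\big\}.$$

*Proof* A minimizer exists because $\mathbb S$ is compact and the penalty is coercive in the outer weights. From $J_\lambda(\hat\mu)\le J_\lambda(\mu)\le2\delta^2$ we obtain

$$\|\hat\mu\|\le\sqrt2,\qquad\|f_{\hat\mu}-f_\mu\|_{L^2(\Omega)}\le(1+\sqrt2)\,\delta .$$

Apply Theorem 6 to $(\hat\mu-\mu)/3$, which has at most $2n$ atoms. $\square$

**Remark 2** The width $n$ need not be known. One may take the least width at which $\min J_{\delta^2}\le2\delta^2$. This width is at most $n$, so the same proof applies.

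We next remove the restriction on the width of the reconstruction. The first result gives convergence for each fixed target. Its assumption $\|\mu^s\|_w=\|\mu\|_w$ holds, for example, for a finite network in which no hyperplane is repeated.

**Theorem 9** *Let $\mu$ be carried by a subset of $\Theta(\Omega)$ of zero length, and let $\|\mu^s\|_w=\|\mu\|_w$. Let $\hat\mu_\delta$ be any measures with $J_\lambda(\hat\mu_\delta)\le J_\lambda(\mu)+\delta^2$. If $\lambda\to0$ and $\delta^2/\lambda\to0$ as $\delta\to0$, then $\hat\mu_\delta^s$ converges weakly to $\mu^s$ on $\mathbb S$.*

*Proof* The assumptions give $f_{\hat\mu_\delta}\to f_\mu$ in $L^2(\Omega)$ and $\limsup\|\hat\mu_\delta\|_w\le\|\mu\|_w$. Every weak limit point $\tilde\mu$ therefore satisfies $f_{\tilde\mu}=f_\mu$ on $\Omega$ and $\|\tilde\mu\|_w\le\|\mu^s\|_w$. By (13), $\tilde\mu^s=\mu^s$. Weak compactness of bounded sets of measures completes the proof. $\square$

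For a rate, we need a condition on the signs. We say that $\mu$ has *$\Delta$-separated signs*, where $0<\Delta\le1$, if $\mu=\Sigma_0|\mu|$ for a compatible function $\Sigma_0$ with $\operatorname{Lip}\Sigma_0\le2/\Delta$. Neurons of the same sign may still be arbitrarily close.

We also take $w\equiv1$, which for $k=1$ is the usual weight decay after rescaling the neurons. We consider reconstructions that satisfy

$$\|f_{\hat\mu}-f^\delta\|_{L^2(\Omega)}\le2\delta,\qquad\|\hat\mu\|\le\|\mu\| .\tag{17}$$

These conditions hold for a measure of least total variation among those with residual at most $2\delta$. They also hold for a minimizer of $J_\lambda$ over any class containing $\mu$, provided that $\lambda$ obeys the discrepancy principle $\delta\le\|f_{\hat\mu}-f^\delta\|_{L^2(\Omega)}\le2\delta$. Both facts follow by comparison with $\mu$.

**Theorem 10** *Let $\|\mu\|\le1$, and let $\mu$ have $\Delta$-separated signs. Suppose that $S=\operatorname{supp}\mu$ lies in $\Theta_0$ and has size $(n,\alpha)$. Then every measure $\hat\mu$ satisfying (17) obeys*

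$$\|\hat\mu-\mu\|_*\lesssim\ell+(\ell/\Delta)^{5/4},$$

*with $\ell$ from (14). In particular, $\|\hat\mu-\mu\|_*\lesssim\ell$ whenever $\ell\le\Delta^5$.*

*Proof* The sets $S^\pm=\{\theta\in S\cup-S:\Sigma_0(\theta)=\pm1\}$ cover $S\cup-S$ and have distance at least $\Delta$. Put $\rho_1=\rho_0\Delta/8$. Take the function that equals $\pm1$ on the $\rho_1$-neighbourhood of $S^\pm$ and zero elsewhere, and mollify it with radius $\rho_1$. The result $\Sigma$ is compatible and supported in $\Theta_{r_0}$, and

$$|\Sigma|\le1,\qquad\int\Sigma\,d\mu=\|\mu\|,\qquad|\Sigma|_{\rho_1,J}\lesssim1 .$$

Let $\rho_*=c\rho_1$ with a small constant $c>0$. If $\ell>\rho_*$, the assertion is trivial. Otherwise, let $\ell\le\rho\le\rho_*$. Apply Lemma 1(ii) to $\Sigma$ at the scale $\rho_1$, using the cover that defines $Z_\rho$. For sufficiently small $c$, (6) and (15) give

$$Tp=\Sigma Z_\rho-(1-Z_\rho)G-E,\qquad|G|\le\tfrac12,\qquad\delta\|p\|_{L^2}+\|E\|_\infty\lesssim(\ell/\rho)^{5/4}.$$

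Thus $Tp=\Sigma-E$ on $S$, while $|Tp|\le1-\frac12(1-Z_\rho)+|E|$ everywhere. Since $\|f_{\hat\mu}-f_\mu\|_{L^2(\Omega)}\le3\delta$, it follows that

$$\|\mu\|-\|E\|_\infty-3\delta\|p\|_{L^2}\le\int Tp\,d\hat\mu\le\|\hat\mu\|-\frac12\int(1-Z_\rho)\,d|\hat\mu|+\|E\|_\infty .$$

By (17), we conclude that

$$\int(1-Z_\rho)\,d|\hat\mu|\lesssim(\ell/\rho)^{5/4}.$$

The corresponding integral against $|\mu|$ is zero. Proposition 5, applied to $\nu=\hat\mu-\mu$, now gives the result. $\square$

## 4 Examples and optimality

### 4.1 A vanishing network with weights on curves

Fix an interior point $x^0$ of $\Omega_0$. Our examples depend only on the two coordinates

$$x'=(x_1-x_1^0)/\operatorname{diam}\Omega,\qquad y=x_2-x_2^0 .$$

Note that $|x'|\le1$ on $\Omega$. We associate to $(u,v)\in\mathbb R^2$ the neuron $(y-v-ux')_+^k$. It equals $\varphi_\theta$ times a factor comparable to $(1+|u|+|v|)^k$. The map $(u,v)\mapsto\theta$ is Lipschitz and locally bi-Lipschitz, and it takes values in one open hemisphere.

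**Example 1** Let $I\ge k+2$ be an integer, and put $e_j=j/(2I)$ for $1\le j\le I$. The zero set of

$$P(u,v)=\prod_{j=1}^I\big(u^2-e_j^2(1+v^2)\big)$$

consists of $2I$ disjoint branches $u=g(v)=\pm e_j\sqrt{1+v^2}$, each with $|g'|\le1/2$. Let $\sigma$ be the measure $dv/\partial_uP$ on these branches. On each branch its density is a nonzero constant times $(1+v^2)^{1/2-I}$. We claim that

$$\int(y-v-ux')_+^k\,d\sigma(u,v)=0\qquad\text{for }|x'|\le1,\ y\in\mathbb R.\tag{18}$$

On each branch, $v\mapsto v+x'g(v)$ is an increasing bijection of $\mathbb R$ with derivative in $[1/2,3/2]$. The line $v+ux'=y$ therefore meets each branch exactly once. The intersection points give the $2I$ simple roots $u_i$ of the polynomial $\Pi(u)=P(u,y-ux')$, which has degree $2I$.

Along a branch we have $\partial_vP=-g'\,\partial_uP$, so $\Pi'(u_i)=(1+x'g')\,\partial_uP$. The image of $\sigma$ under $(u,v)\mapsto v+ux'$ thus has density $\sum_i1/\Pi'(u_i)$ at $y$. This is the sum of the residues of $1/\Pi$, which is zero. Hence (18) holds.

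Transferring $\sigma$ to $\mathbb S$ gives a finite measure $\nu$, carried by finitely many curves of finite length, with $f_\nu=0$ on $\Omega$ and $\|\nu\|_*>0$.

**Remark 3** The residue identity used here is the Euler–Jacobi formula, which also underlies the abelian relations of algebraic webs [18].

### 4.2 The lower bound

We now discretize Example 1 and contract it to the scale $\ell$. In this subsection, constants may also depend on $\alpha$ and $w$.

**Theorem 11** *For each $\alpha\in[0,1)$ there are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $\delta>0$ there is a finitely supported measure $\nu$, whose support has size $(n,\alpha)$, such that*

$$\|\nu\|_w\le1,\qquad\|f_\nu\|_{L^2(\Omega)}\le\delta,\qquad\|\nu\|_*\ge c\min\{1,\ell\}.$$

*Consequently, every reconstruction method has worst-case error at least $\frac c2\min\{1,\ell\}$ in $\|\cdot\|_*$ on the measures with $\|\mu\|_w\le1$ and support of size $(n,\alpha)$. This remains true if only positive measures are considered.*

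*Proof* Put $q=1-\alpha$. In Example 1, choose $I$ so large that

$$2q(2I-1)\ge(1+q)(2k+3),\qquad q(2I-k-3)\ge k+1 .\tag{19}$$

*Discretization.* For a large integer $N$, cut every branch at the points $v=\pm((N/i)^q-1)$, $1\le i\le N$. We use the Richter–Tchakaloff theorem [2]: a finite positive measure can be replaced by a positive measure with at most $m$ atoms in the same carrier, without changing the integrals of $m$ given integrable functions.

Apply this theorem to $|\sigma|$ on each cell, preserving the integrals of $(1+|v|)^{k+1}$ and of all polynomials in $(u,v)$ of degree at most $k$. Restoring the signs gives a measure $\sigma_N$ with $O(1)$ atoms per cell.

Fix $|x'|\le1$. The contribution of one cell to

$$\int(y-v-ux')_+^k\,d(\sigma_N-\sigma)$$

vanishes unless $y$ lies in the image of that cell under $v+ux'$. Indeed, for other $y$ the integrand on the cell is either zero or a polynomial of degree $k$. For the cells of one branch, these images have disjoint interiors, so the squared $L^2(dy)$ norms of their contributions add.

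A bounded cell of index $i$ has length $\lambda_i\asymp N^{-1}(N/i)^{1+q}$ and mass $\asymp\lambda_i(N/i)^{-q(2I-1)}$. By (19), the squared norm of its contribution is

$$\lesssim\lambda_i^{2k+3}(N/i)^{-2q(2I-1)}\lesssim N^{-2k-3}.$$

The contribution of an unbounded cell with $v<0$ is supported in $y\le0$. That of an unbounded cell with $v>0$ is supported in $y\ge0$, and polynomial exactness allows us to replace its integrand by $\pm(v+ux'-y)_+^k$. In both cases, Minkowski's inequality bounds the norm by a constant times

$$\int_{|v|\ge N^q-1}(1+|v|)^{k+1}\,d|\sigma|\lesssim N^{-q(2I-k-3)}\le N^{-k-1}.$$

Together with (18), these bounds give

$$\Big\|\int(\,\cdot-v-ux')_+^k\,d\sigma_N\Big\|_{L^2(\mathbb R)}\lesssim N^{-k-1}\qquad\text{for }|x'|\le1.\tag{20}$$

*Contraction.* For $0<h\le1$, move each atom $(u,v)$ of $\sigma_N$ to $(hu,hv)$, and let $\nu_0$ be the corresponding measure on $\mathbb S$. The preserved moment of order $k+1$ and the bound (20) give

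$$\|\nu_0\|_w\lesssim1,\qquad\|f_{\nu_0}\|_{L^2(\Omega)}\lesssim h^{k+1/2}N^{-k-1}.\tag{21}$$

A fixed disc around $(e_I,0)$ meets only one branch. For large $N$, the concentric disc of half the radius contains whole cells of total mass $\gtrsim1$. Test $\nu_0$ against a tent function of height $\asymp h$ around the contracted smaller disc, chosen to vanish on the other branches and extended compatibly to $\mathbb S$. If $h\le h_0$ for a small constant $h_0$, this function is supported in $\Theta_0$. Hence

$$\|\nu_0\|_*\gtrsim h .\tag{22}$$

*Size of the support.* Put $t_0=h/N$. For $t\le t_0$, the support is covered by $O(N)$ balls of radius $t$. For $t>t_0$, let $i_0=\lceil N(t_0/t)^{1/(1+q)}\rceil$. The unbounded cells and the cells of index less than $i_0$ contain $O(i_0)$ atoms. All other atoms lie on $2I$ arcs of length $\lesssim h(N/i_0)^q$. Thus

$$O\big(1+N(t_0/t)^{1/(1+q)}\big)$$

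balls suffice. Since $1/(1+q)=1/(2-\alpha)\ge\alpha$, the support has size $(C_2(1+N^{1-\alpha}h^\alpha),\alpha)$ for some constant $C_2$.

*Choice of parameters.* Take

$$h=\min\{h_0,\ell\},\qquad N=\Big\lfloor\Big(\frac n{2C_2h^\alpha}\Big)^{1/(1-\alpha)}\Big\rfloor .$$

If $n_0$ is sufficiently large, then $N$ is as large as required above, and the support has size $(n,\alpha)$. By (14),

$$h^{k+1/2}N^{-k-1}\lesssim\big(h^{k+(1+\alpha)/2}\,n^{-k-1}\big)^{1/(1-\alpha)}\le\delta .$$

By (21) and (22), a small constant multiple $\nu$ of $\nu_0$ has the stated properties.

Finally, write $\nu=\nu^+-\nu^-$. The data $f^\delta=f_{\nu^+}$ satisfy (2) for both $f_{\nu^+}$ and $f_{\nu^-}$. Any reconstruction from these data has error at least $\|\nu\|_*/2$ for one of the two measures. $\square$

Combining Theorems 8 and 11 gives the optimal order for finite networks.

**Corollary 12** *For $n\ge n_0$ and $\delta>0$,*

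$$\inf_{\mathcal A}\ \sup_{\mu,\,f^\delta}\|\mathcal A(f^\delta)-\mu\|_*\asymp\min\big\{1,(n^{k+1}\delta)^{\frac2{2k+1}}\big\}.$$

*The infimum runs over all maps from data to measures. The supremum runs over measures $\mu$ with at most $n$ atoms and $\|\mu\|_w\le1$, and over data with $\|f^\delta-f_\mu\|_{L^2(\Omega)}\le\delta$. The Tikhonov scheme of Theorem 8 attains this order.*

## 5 Concluding remarks

The Barron norm is too strong for regularization because it charges a fixed amount for moving a neuron, however short the distance. In the transport norm, the scheme (3) recovers the weights at the optimal order. The usable width is limited by the noise: once $n$ reaches the order $\delta^{-1/(k+1)}$, two networks with substantially different weights can explain the same data. Example 1 is the source of this limit, and Theorem 6 shows that no other configuration of neurons is worse by more than a constant factor.

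Several questions remain. We have not tracked the dependence of the constants on $d$ or on the distance from $\Omega_0$ to $\partial\Omega$. The minimization in Theorem 8 is not convex, and we make no claim about its computational cost. The problem of unrestricted width is convex, but our rate for it requires the additional assumptions of Theorem 10. We do not know whether its exact minimizers attain the optimal order without separation of signs.
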